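# Penalty Thresholds for Max-Cut Relaxations of the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable set problem can be turned into a max-cut problem by penalizing the edges of the graph, and a penalty $M$ equal to the largest vertex weight makes the two problems equivalent. The known results on what max-cut *relaxations* imply for stable sets, however, treat the penalty as infinite. We ask how large $M$ must be before a relaxation gives the same bound as it does with an infinite penalty.

For the triangle inequalities, half of the largest weight is enough. For stronger relaxations the answer is very different, even on $n$-vertex graphs with unit weights. The psd and triangle inequalities together can require $M=\Omega(n)$. For the *rounded psd* inequalities, the worst case lies between $\Omega(n^2/\log n)$ and $O(n^2)$, and the antiweb $AW(3q-1,q)$ requires exactly $M=(q+1)/6$. A small penalty can also be costly. For infinitely many $n$ there is a graph on which the rounded psd bound is 2 with an infinite penalty, but $\Omega(n^{1/4}/M)$ with any penalty $M\ge 1/2$.

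**Key words.** Max-cut problem – Stable set problem – Exact penalties – Polyhedral combinatorics

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, with non-negative vertex weights $w_i$, the largest of which is $w_{\max}$. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. The *stable set problem* is to maximize $w(S)$ subject to $E(S)=\emptyset$. A standard device is to drop the constraint and maximize
$$w(S)-2M|E(S)| \tag{1}$$
over all $S\subseteq V$, where $M$ is a *penalty*. This is a *max-cut problem* on $n+1$ vertices, and its optimal value is correct as soon as $M\ge w_{\max}/2$.

Every relaxation of the cut polytope therefore gives an upper bound for the stable set problem. The strength of such bounds was studied by Laurent, Poljak & Rendl [14] and by Giandomenico & Letchford [7]. The latter proved that the rounded psd inequalities imply all web and antiweb inequalities, and that an implied inequality stays implied when a vertex is replicated. They describe the transformation with $M=w_{\max}$. Their theorems, like those in [14], concern the *face* of the relaxation on which the penalty term vanishes.

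For the cut polytope itself the distinction does not matter. A relaxation, however, may contain fractional points that gain a great deal from a slight violation of an edge constraint. We call the least $M$ for which the penalized bound equals the bound on the face the *threshold* of the relaxation. To our knowledge, its size has not been investigated. We prove the following.

- The threshold is at most $w_{\max}/2$ for the triangle inequalities, and at most $w_{\max}$ for Schrijver's semidefinite relaxation. Both facts follow quickly from known results.
- For the psd and triangle inequalities in combination, the threshold can be $\Omega(n)$ with unit weights. This happens for the 5-hole with one vertex replicated.
- For the rounded psd inequalities and unit weights, the largest threshold over graphs with at most $n$ vertices is $O(n^2)$ and $\Omega(n^2/\log n)$. Thus even a penalty equal to the *total* vertex weight can be far too small. This is our main result.
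- Take unit weights and $M\ge1/2$. Once the vertices of *any* graph have been replicated often enough, the penalized rounded psd bound improves on Schrijver's bound by a factor of at most $8M$. The bound on the face is unaffected by replication, and can be polynomially smaller.

Section 2 recalls earlier work and fixes notation. Upper bounds on the threshold are given in Section 3, and lower bounds in Section 4. Section 5 deals with replication, and Section 6 contains closing remarks.

## 2. Known Results

### 2.1. The transformation

Add a vertex $0$ to $V$, and let $y_{ij}$ be the cut variables for the complete graph on $V\cup\{0\}$. We use the usual change of variables (see Deza & Laurent [6])
$$x_i=y_{0i},\qquad z_{ij}=(y_{0i}+y_{0j}-y_{ij})/2,$$
under which $z_{ij}$ represents $x_ix_j$. The objective (1) becomes $w^Tx-2Mz(E)$. Here and below, a vector applied to a set denotes the sum of the corresponding entries. We write $Z$ for the symmetric matrix with diagonal $x$ and off-diagonal entries $z_{ij}$.

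Previous work on the size of penalties is mostly about the integer problem. Krpan, Povh & Pucher [12] show that $M=1/2$ is the critical value in (1) for unit weights. Lasserre [13] transforms general linearly constrained 0-1 programs to max-cut, and compares the resulting semidefinite bounds with others experimentally. Gusmeroli & Wiegele [10] find smaller penalties that preserve the integer optimum. For continuous problems, exact penalties are governed by Lagrange multipliers (Han & Mangasarian [11]). Our results can be read as estimates of the multipliers of the edge constraints.

### 2.2. Relaxations of the cut polytope

It is convenient to describe inequalities by polynomials in variables $\xi_i$, $i\in V$. We identify a point $(x,z)$ with the linear functional $L$ on quadratic polynomials given by
$$L(1)=1,\qquad L(\xi_i)=L(\xi_i^2)=x_i,\qquad L(\xi_i\xi_j)=z_{ij}.$$
The value of a polynomial $g$ at the incidence vector of $S$ is written $g(S)$, and $g(i)$ means $g(\{i\})$. The letter $f$ always stands for an affine function $a_0+\sum_i a_i\xi_i$, which is *integral* if all its coefficients are integers. We put $F(t)=t(t-1)/2$, and note that $F(1-t)=F(t)$.

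The *psd* inequalities are $L(f^2)\ge0$ for all real $f$. They say that $Z-xx^T$ is positive semidefinite. The *rounded psd* inequalities are
$$\sum_{0\le i<j\le n} b_ib_jy_{ij}\le\Big\lfloor \Big(\sum_{i=0}^n b_i\Big)^2/4\Big\rfloor\qquad(b\in\mathbb Z^{n+1}).$$
When $\sum_i b_i$ is odd, write it as $1-2a_0$ and put $a_i=b_i$ for $i\in V$. The inequality then takes the form
$$L(F(f))\ge0\qquad(f\text{ integral}), \tag{2}$$
due to Boros & Hammer [3]. The inequalities (2) imply the psd inequalities, and hence also the cases in which $\sum_i b_i$ is even. The *triangle* inequalities are the cases of (2) in which $f$ is one of
$$\xi_i+\xi_j,\quad \xi_i-\xi_j,\quad \xi_i+\xi_j-1,\quad \xi_i+\xi_j-\xi_k,\quad \xi_i+\xi_j+\xi_k-1.$$
The first of these gives $z_{ij}\ge0$.

We consider four relaxations:

- MET, defined by the triangle inequalities;
- DNN, defined by the psd inequalities and $z\ge0$;
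- PT, defined by the psd and triangle inequalities, as in the max-cut algorithm of Rendl, Rinaldi & Wiegele [16];
- RP, defined by the rounded psd inequalities.

Finitely many of the inequalities (2) imply all the others, so RP is a polytope. See Letchford & Sørensen [15], and the underlying theorem of Deza, Grishukhin & Laurent [5] on the hypermetric cone.

### 2.3. Bounds on the stable set problem

For a relaxation $\mathcal R$ on which $z\ge0$, let
$$\beta_{\mathcal R}(M)=\max\{w^Tx-2Mz(E):(x,z)\in\mathcal R\},$$
and let $\beta_{\mathcal R}(\infty)$ be the maximum of $w^Tx$ over the face $z(E)=0$. The function $\beta_{\mathcal R}(M)$ is non-increasing, and is never below $\beta_{\mathcal R}(\infty)$. The *threshold* $M_{\mathcal R}$ is the least $M\ge0$ for which the two are equal.

The condition $z\ge0$ is essential. For an edge $\{i,j\}$, the point with $x_i=x_j=1/4$, $z_{ij}=-1/8$ and zeros elsewhere satisfies the psd inequalities. Its objective value grows without limit as $M$ increases.

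The following facts about the face are known.

- For MET, its projection onto $x$-space is the set of $x\in[0,1]^n$ satisfying the edge and odd cycle inequalities [14].
- The bound $\beta_{\rm DNN}(\infty)$ is Schrijver's bound [17]. We denote it by $\vartheta'$.
- For RP, the projection satisfies the web and antiweb inequalities of Trotter [18], as shown in [7].

We also need one direction of the equivalence between the two usual formulations of $\vartheta'$. The argument is the classical one for the theta function [9].

**Lemma 1.** *If $B$ is a psd matrix with non-negative entries, and $B_{ij}=0$ for $\{i,j\}\in E$, then $w^TBw\le\vartheta'\sum_i w_iB_{ii}$.*

*Proof.* Let $B$ be the Gram matrix of vectors $v_i$. We may assume that $\sum_i w_iv_i\neq0$. Let $c$ be the unit vector in that direction, so that $c\cdot v_i\ge0$ for all $i$. Let $\hat v_i$ be the projection of $c$ onto the span of $v_i$. Then $x_i=\|\hat v_i\|^2=c\cdot\hat v_i$ and $z_{ij}=\hat v_i\cdot\hat v_j$ define a point on the face of DNN. By the Cauchy–Schwarz inequality,
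$$w^TBw=\Big(\sum_i w_i\|v_i\|\sqrt{x_i}\Big)^2\le (w^Tx)\sum_i w_iB_{ii}.\qquad\square$$

## 3. Upper Bounds on the Threshold

### 3.1. Two relaxations with small thresholds

The penalty $M=w_{\max}$ is adequate for the two weakest relaxations on our list.

**Theorem 1.** *For every graph and all non-negative weights, $M_{\rm MET}\le w_{\max}/2$ and $M_{\rm DNN}\le w_{\max}$.*

*Proof.* Let $(x,z)\in{\rm MET}$. Every edge satisfies $x_i+x_j\le1+z_{ij}$. Every odd cycle $C$ satisfies $y(E(C))\le|C|-1$ (see [2]), that is,
$$x(C)\le(|C|-1)/2+z(E(C)),$$
where $E(C)$ here means the edges of the cycle. Assign each edge of $G$ to one of its ends. Obtain $\hat x_i$ from $x_i$ by subtracting $z_e$ for every edge $e$ assigned to $i$, and replacing a negative result by zero.

An edge or odd cycle on which $\hat x$ is positive now satisfies its inequality. So does an edge with a zero end, and hence also an odd cycle with a zero vertex. Thus
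$$\beta_{\rm MET}(\infty)\ge w^T\hat x\ge w^Tx-w_{\max}z(E).$$

For DNN we may delete the vertices of weight zero. Consider maximizing $w^TBw$ over the matrices of Lemma 1 with $\sum_i w_iB_{ii}=1$. A multiple of the identity is feasible, so semidefinite duality applies. It gives a symmetric matrix $N$, with zero diagonal and with $N_{ij}\le0$ on non-edges, such that
$$\vartheta'\,{\rm Diag}(w)+N\succeq ww^T.$$
The matrix on the left is psd, so $N_{ij}\le\vartheta'w_{\max}$. Taking the inner product with $Z$, for any point of DNN, we get
$$\vartheta'\big(w^Tx+2w_{\max}z(E)\big)\ge w^TZw\ge(w^Tx)^2\ge2\vartheta'w^Tx-\vartheta'^2.$$
Hence $w^Tx-2w_{\max}z(E)\le\vartheta'$. □

For unit weights, the second statement is essentially the characterization of $\vartheta'$ by de Klerk & Pasechnik [4].

### 3.2. A general bound

The coefficients in (2) can be very large, so a polynomial bound on $M_{\rm RP}$ is not obvious. The next theorem gives one that is independent of the inequalities used.

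**Theorem 2.** *Let $\mathcal R$ be any bounded set defined by $z\ge0$ and a collection of psd and rounded psd inequalities. For every graph and all non-negative weights,*
$$M_{\mathcal R}\le\tfrac12(n+9)\,\beta_{\mathcal R}(\infty).$$

*Proof.* For an edge $e=\{i,j\}$ and a quadratic polynomial $g$, let $c_e(g)$ be the coefficient of $\xi_i\xi_j$ in $g$, and define
$$D_e(g)=5g(\emptyset)+2g(i)+2g(j)+\sum_{k\in V}g(k)-c_e(g).$$
Given a point $L=(x,z)$ of $\mathcal R$, put
$$\hat L=\frac{L+\sum_{e\in E}z_eD_e}{1+(n+9)z(E)}.$$
Since $D_e(1)=n+9$ and $D_e(\xi_k)=D_e(\xi_k^2)$, the functional $\hat L$ is a point $(\hat x,\hat z)$. It has $\hat z\ge0$ and $\hat z(E)=0$. We show that it lies in $\mathcal R$.

For any $f$ we have $a_i=f(i)-f(\emptyset)$, and therefore
$$2a_ia_j\le a_i^2+a_j^2\le4f(\emptyset)^2+2f(i)^2+2f(j)^2. \tag{3}$$
This gives $D_e(f^2)\ge0$, so psd inequalities are preserved.

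Now let $g=F(f)$ with $f$ integral. Applying (3) to $f-\frac12$, and using $(f-\frac12)^2=2g+\frac14$, we obtain
$$c_e(g)=a_ia_j\le4g(\emptyset)+2g(i)+2g(j)+1.$$
The values of $g$ at 0-1 points are non-negative integers. So $D_e(g)\ge0$ for all $e$, unless $g$ vanishes on $\emptyset$ and on every singleton. In that case $f$ or $1-f$ equals $\xi(P)$ for some $P\subseteq V$. Then $\hat L(g)$ is a sum of entries of $\hat z$, and is again non-negative.

Thus $\hat L$ lies on the face of $\mathcal R$. Since $D_e(\xi_k)\ge0$, it follows that $w^Tx\le\big(1+(n+9)z(E)\big)\beta_{\mathcal R}(\infty)$. □

## 4. Lower Bounds on the Threshold

From now on all weights are 1, and $\alpha$ denotes the stability number. We give three families of graphs for which Theorem 2 is sharp up to a constant factor. The first two have $\alpha=2$. In the third, $\alpha$ can be of order $n/\log n$.

### 4.1. The replicated 5-hole

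The relaxation PT is the intersection of MET and DNN. Nevertheless, it has no analogue of Theorem 1.

**Theorem 3.** *Let $G$ be obtained from the 5-hole by replacing one vertex with a clique of $k\ge9$ copies. Then $M_{\rm PT}>(k-9)/116$.*

*Proof.* Let the hole be $1,2,3,4,5$, with vertex 5 replaced by the clique $K$. Write $\xi_5=\xi(K)$ and $s=\xi_1+\dots+\xi_5-2$.

We first bound $L(s)$ on the face, where $L(\xi_5^2)=L(\xi_5)$. The triangle inequalities give $L(\xi_is)\le0$ for $i=1,4,5$. For instance,
$$L(\xi_5s)=\sum_{u\in K}(z_{2u}+z_{3u}-x_u)\le0,$$
because $z_{23}=0$. Next, $L(\xi_2s)=-L(\xi_2g)$, where $g=1-\xi_4-\xi_5$, and
$$0\le L\big((\xi_2+g-\tfrac12)^2\big)=2L(\xi_2g)+\tfrac14.$$
So $L(\xi_2s)\le1/8$, and likewise $L(\xi_3s)\le1/8$.

Put $\gamma=L((\xi_2+\xi_3)s)\le1/4$. Summing $L(\xi_is)$ over $i$ gives $L(s^2)+2L(s)\le\gamma$. The psd inequalities give $\gamma^2\le(x_2+x_3)L(s^2)\le L(s^2)$. Hence $2L(s)\le\gamma-\gamma^2\le3/16$, and
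$$\beta_{\rm PT}(\infty)\le2+3/32.$$

We now build a better penalized solution. Choose one of $\{1,3\},\{2,4\},\{1,4\}$ uniformly at random, and let $v_1,\dots,v_4$ be the indicator variables of the four vertices. Put $v_5=1-\frac23(v_1+v_4)$. Then $v_5$, $v_5^2$, $v_5v_2$ and $v_5v_3$ have mean $1/9$, while $v_5v_1$ and $v_5v_4$ have mean 0.

Let $L_1$ agree with this distribution on the vertices $1,\dots,4$. For $u\in K$, let it have $x_u=z_{2u}=z_{3u}=\delta:=1/(9k)$, and let all other entries involving $u$ be zero. The point $L_1$ satisfies the psd inequalities. To see this, represent $u$ by $v_5/k+\zeta_u$, where the $\zeta_u$ lie in a new orthogonal space and have the psd Gram matrix $\delta(I-J/k)$, with $J$ the all-ones matrix.

Let $L_2$ be the average of the 16 points given by the subsets of $\{1,2,3,4\}$, and put
$$L=(1-12\delta)L_1+12\delta L_2.$$
Consider a triangle inequality $L(g)\ge0$. If it involves no vertex of $K$, it holds for both $L_1$ and $L_2$. Otherwise, let $g_0$ be obtained from $g$ by setting $\xi_u=0$ for $u\in K$. Then $g_0$ is a non-negative integer-valued function of at most two 0-1 variables.

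- If $g_0$ is not identically zero, then $L_2(g)\ge1/4$ and $L_1(g)\ge L_1(g_0)-3\delta\ge-3\delta$. So $L(g)\ge0$.
- If $g_0$ is identically zero, the inequality is $z_{uv}\ge0$, $z_{uv}\le x_u$ or $z_{uu'}+z_{uv}\le x_u+z_{u'v}$, with $u,u'\in K$. It holds for both $L_1$ and $L_2$.

Thus $L\in{\rm PT}$. The objective values of $L_1$ and $L_2$ are $19/9$ and $2-3M/2$, so that of $L$ is $19/9-(2M+4/27)/k$. This exceeds $2+3/32$ when $k\ge116M+9$. □

### 4.2. Antiwebs

For RP we argue in the dual. Call an integral $f$ *tight* if $f(S)\in\{0,1\}$ for every maximum stable set $S$.

**Lemma 2.** *Suppose that $\beta_{\rm RP}(M)=\alpha$. Then there are a finite set $\mathcal F$ of tight functions and multipliers $\lambda_f>0$ such that*
$$\alpha-|S|+2M|E(S)|=\sum_{f\in\mathcal F}\lambda_fF(f(S))\qquad(\forall S\subseteq V). \tag{4}$$
*In particular,*
$$\sum_{f\in\mathcal F}\lambda_fa_ua_v=0\qquad(\forall\{u,v\}\notin E,\ u\ne v). \tag{5}$$

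*Proof.* Since RP is defined by finitely many inequalities (2), linear programming duality gives (4) with integral functions $f$. A non-negative constant term can be written as a multiple of $F(-1)$. The left-hand side vanishes on maximum stable sets, so each $f$ is tight. Comparing coefficients of $\xi_u\xi_v$ gives (5). □

The antiweb $AW(p,q)$ has the integers modulo $p$ as vertices, with $i$ adjacent to $i\pm1,\dots,i\pm(q-1)$. When $p=3q-1$, the antiweb inequality is $x(V)\le2$.

**Theorem 4.** *If $G=AW(3q-1,q)$ with $q\ge2$, then $\beta_{\rm RP}(\infty)=2$ and $M_{\rm RP}=(q+1)/6$.*

*Proof.* Put $p=3q-1$ and $s=\xi(V)-2$. The non-neighbours of $k$ form the clique $N_k=\{k+q,\dots,k+2q-1\}$. At all 0-1 points,
$$2F(s)+\sum_{k\in V}F\big(\xi(N_k)-\xi_k\big)=6-3\xi(V)+\sum_{d=1}^{q-1}(q+2-d)\sum_{i\in V}\xi_i\xi_{i+d}. \tag{6}$$
So $x(V)-\frac{q+1}3z(E)\le2$ holds on RP, and the penalty $(q+1)/6$ suffices.

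For the converse, we first describe the tight functions. After replacing $f$ by $1-f$ if necessary, we can write $f=f_0+js$, where $j$ is an integer and $f_0=\sum_i c_i\xi_i$. Tightness means that $c_u+c_v\in\{0,1\}$ for all non-adjacent $u,v$.

The complement of $G$ has a closed walk of length 5, with steps $q,q,q,q,2q-2$. The signs of the $c_i$ cannot alternate along it, so some $c_i$ is zero. Any two adjacent vertices have a common non-neighbour, and it follows that all $c_i$ lie in $\{-1,0,1\}$.

The set $P=\{i:c_i=1\}$ is a clique, and every clique of $G$ lies within $q$ consecutive vertices. If $c_k=-1$, then $N_k\subseteq P$, and so $P=N_k$. Therefore $f_0$ is either $\xi(P)$ for a clique $P$, or $\xi(N_k)-\xi_k$ for some $k$.

Let $\eta=(q+1)/3$. Define a linear functional $D$ by $D(1)=0$, $D(\xi_i)=D(\xi_i^2)=\eta$ and
$$D(\xi_u\xi_v)=\begin{cases}1&\text{if }u-v=\pm1,\\ 0&\text{on the other edges,}\\ (\eta+q-1)/q&\text{on non-edges.}\end{cases}$$
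Then $D(\xi_ks)=3\eta$ and $D(s)=D(s^2)=p\eta$. Hence
$$2D(F(f))=2D(F(f_0))+\eta j\big(6c(V)+(j-1)p\big). \tag{7}$$
For $f_0=\xi(N_k)-\xi_k$ we have $D(F(f_0))=0$. For $f_0=\xi(P)$, the value $D(F(f_0))$ is the number of consecutive pairs in $P$.

Since $0\le c(V)\le q$, the last term of (7) is non-negative unless $j=-1$ and $c(V)=q$. In that case $P$ consists of $q$ consecutive vertices, and (7) equals $2(q-1)-2\eta\ge0$. So $D(F(f))\ge0$ for every tight $f$. Applying $D$ to (4) gives $2Mp-p\eta\ge0$, as required. □

Thus, with $M=w_{\max}=1$, the rounded psd inequalities already fail to give the bound 2 for $AW(17,6)$.

### 4.3. A nearly quadratic lower bound

In (6), a single edge is used for about $q$ different vertices $k$. We now construct a graph in which some edges must be used for $\Omega(n)$ vertices, and $\Omega(\alpha)$ times for each of them.

Let $h\ge8$ and $r\ge4$ be integers, and put $m=\binom{2r}{r}$. Take disjoint sets $T^1,T^2$ of size $2r$, whose elements we call *tracks*. For $i=1,2$, let $\Omega^i=T^i\cup\{\bot^i,\top^i\}$. Order $\Omega=\Omega^1\cup\Omega^2$ partially by $\bot^i<t<\top^i$ for $t\in T^i$, with no other relations. The graph $G_{h,r}$ has two kinds of vertices.

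*Layers.* For $l=1,\dots,h$ there is a clique $V_l$, consisting of the *ordinary* vertices $(l,t)$ for $t\in\Omega$ and one further vertex $u_l$. The vertices $(l,t)$ and $(l+1,t')$ are adjacent unless $t\le t'$. There are no other edges between layers.

*Selectors.* For $i=1,2$ there is a clique $K^i$, whose $m$ vertices are the $r$-subsets of $T^i$. There are no edges between $K^1$ and $K^2$. For $R\in K^i$, put $R^+=R\cup\{\top^i\}$ and $R^-=\Omega^i\setminus R^+$. The sets
$$C_{R,l}=(\{l\}\times R^+)\cup(\{l+1\}\times R^-)\qquad(l=1,\dots,h-1)$$
are disjoint cliques. The selector $R$ is adjacent to exactly those layer vertices that lie in none of them.

The graph has $n=h(4r+5)+2m$ vertices. It has the following stable sets of size $h$.

(a) Take any stable set of ordinary vertices, and add $u_l$ for each layer that it misses.

(b) Take a selector $R$, a *gap* $g\in\{1,\dots,h\}$, and vertices $(l,t_l)$ for $l\ne g$, where $t_1\le\dots\le t_{g-1}$ lie in $R^+$ and $t_{g+1}\le\dots\le t_h$ lie in $R^-$.

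We write $S(R,g,t,t')$ for the set of type (b) that uses $t$ throughout before the gap and $t'$ throughout after it.

The first lemma uses products of clique and non-negativity inequalities, in the manner of Giandomenico et al. [8].

**Lemma 3.** *For $G_{h,r}$ we have $\beta_{\rm RP}(\infty)=\alpha=h$.*

*Proof.* Put $\kappa_i=\xi(K^i)$, $\kappa=\kappa_1+\kappa_2$, $\sigma_l=1-\xi(V_l)$ and $\sigma=\sum_l\sigma_l$. For $R\in K^i$, the set $C_{R,l}\cup K^{3-i}$ is a clique. On stable sets, therefore,
$$\sum_{l=1}^hF(\kappa-\sigma_l)=h\kappa_1\kappa_2+\sigma-\kappa\sigma,$$
$$\sum_{l=1}^{h-1}F\big(\xi(C_{R,l})+\kappa_{3-i}-\xi_R\big)=\xi_R\big(\sigma-1-(h-1)\kappa_{3-i}\big)\qquad(R\in K^i),$$
$$(h-2)F(\kappa)=(h-2)\kappa_1\kappa_2.$$
Add these identities, taking the second once for each selector. The right-hand sides sum to $\sigma-\kappa=h-\xi(V)$. Quadratic polynomials that agree on stable sets have the same value under every $L$ with $z_e=0$ for $e\in E$. So $x(V)\le h$ on the face. □

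Next we restrict the tight functions. The coefficient of $(l,t)$ in $f$ is denoted by $a_{l,t}$, and that of $u_l$ by $\tau_l$.

**Lemma 4.** *Let $f$ be tight for $G_{h,r}$.*

1. *There are a clique $Q$ of ordinary vertices and a sign $\varepsilon=\pm1$ such that $a_{l,t}=\tau_l+\varepsilon$ if $(l,t)\in Q$, and $a_{l,t}=\tau_l$ otherwise.*
2. *If $a_0\le0$, then $a_R+a_{R'}\ge-1$ for distinct $R,R'$ in the same clique $K^i$.*
3. *For every track $t$ we have $|a_{l,t}-a_{l',t}|\le1$, unless $\{l,l'\}$ is $\{1,2\}$ or $\{h-1,h\}$.*

*Proof.* Let $U=\{u_1,\dots,u_h\}$ and $\varepsilon=1-2f(U)$. The sets of type (a) show that $\varepsilon(a_{l,t}-\tau_l)$ sums to 0 or 1 over every stable set of ordinary vertices. Taking singletons and pairs proves part 1.

For a track $t$, put $e_t=a_0+\sum_la_{l,t}$. This is the value of $f$ on a set of type (a), so $e_t\in\{0,1\}$. Suppose that $R,R'\in K^i$, $t\in R\setminus R'$ and $t'\in R'\setminus R$. Adding the values of $f$ on $S(R,l,t,t')$ and $S(R',l,t',t)$ gives
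$$0\le a_R+a_{R'}+e_t+e_{t'}-a_{l,t}-a_{l,t'}\le2\qquad(l=1,\dots,h). \tag{8}$$
Write $e=e_t+e_{t'}$, and sum the first inequality over $l$. This gives $h(a_R+a_{R'}+e)\ge e-2a_0$. Since $0\le e\le2$, this is impossible when $a_0\le0$ and $a_R+a_{R'}\le-2$. Part 2 follows.

Part 3 is unchanged when $f$ is replaced by $1-f$, so assume that $f(U)=0$ and $\varepsilon=1$. Suppose that $a_{l',t}-a_{l,t}\ge2$, where $t\in T^i$, and take another track $t'\in T^i$. Using (8) for $l$ and for $l'$, we get $a_{l',t'}\le a_{l,t'}$. Hence
$$(a_{l',t}-a_{l',t'})+(a_{l,t'}-a_{l,t})\ge2.$$
By part 1, $Q$ contains $(l',t)$ and $(l,t')$, but neither $(l',t')$ nor $(l,t)$. As $Q$ is a clique, $|l-l'|=1$. So a difference of 2 or more can occur only between consecutive layers.

The graph has an automorphism that reverses the layers, exchanges $\bot^i$ with $\top^i$ and replaces each $R\in K^i$ by $T^i\setminus R$. We may therefore assume that $l'=l+1$, and it remains to show that $l=1$.

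Suppose that $l\ge2$. The clique $Q$ meets both $V_l$ and $V_{l+1}$, so it lies in their union. It omits $(l,\bot^i)$, which is not adjacent to $(l+1,t)$. On a set $S$ of type (b) we have
$$f(S)=a_R-\tau_g+|Q\cap S|.$$
Choose $R\in K^i$ containing neither $t$ nor $t'$. Consider the two sets with gap 1 that use $\bot^i$ in layers $2,\dots,l$, and then $t$ or $t'$, respectively, in all later layers. The first meets $Q$ once and the second misses it, so $a_R=\tau_1$. In the same way, $S(R,l,\top^i,t)$ and $S(R,l,\top^i,t')$ give $a_R=\tau_l$.

It follows that $a_{1,t}=\tau_1=\tau_l=a_{l,t}$, and so $a_{l+1,t}-a_{1,t}\ge2$. This is a contradiction, because layers 1 and $l+1$ are not consecutive. □

We can now show that every derivation of $x(V)\le h$ resembles the one in Lemma 3. It creates large positive coefficients between $K^1$ and $K^2$, and these can only be cancelled by using the edges inside $K^1$ or $K^2$ heavily.

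**Theorem 5.** *For $G_{h,r}$ with $h\ge8$ and $r\ge4$, we have $M_{\rm RP}\ge mh/100$.*

*Proof.* Suppose that $\beta_{\rm RP}(M)=h$, and take $\mathcal F$ and $\lambda$ from Lemma 2. Replacing $f$ by $1-f$ where necessary, we assume that $a_0\le0$ for all $f\in\mathcal F$.

Let $t$ be a track, and let $\{l,l'\}$ be a pair of layers other than $\{1,2\}$ and $\{h-1,h\}$. Part 3 of Lemma 4 gives $a_{l,t}a_{l',t}\ge0$ for every $f$. By (5),
$$a_{l,t}\,a_{l',t}=0\qquad(\forall f\in\mathcal F). \tag{9}$$

Fix a track $t_0$. Let $\mathcal A$ consist of those $f\in\mathcal F$ that have $a_0\le-1$ and $a_{l,t_0}\ne0$ for some $l$ with $3\le l\le h-2$. For each $l$ in this range, evaluate (4) at $\{(j,t_0):j\ne l\}$. The left-hand side is 1. A tight function can contribute only if $a_{l,t_0}\ne0$, and by (9) its value on this set is then $a_0$. Also by (9), no function contributes for two values of $l$. Therefore
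$$\sum_{f\in\mathcal A}\lambda_fF(a_0)=h-4. \tag{10}$$

Let $f\in\mathcal A$, with $a_{l_0,t_0}\ne0$. Every track has a non-zero coefficient, because $e_t-a_0\ge1$. Suppose that a track $t$ has $a_{l,t}\ne0$ with $l\ne l_0$. Then $a_{l,t_0}=a_{l_0,t}=0$ by (9), so the clique $Q$ of Lemma 4 meets both $V_l$ and $V_{l_0}$. Hence $|l-l_0|=1$, and in particular $l\notin\{1,h\}$. It now follows from (9) that each track $t$ has exactly one non-zero coefficient, say in layer $l(t)$.

Take distinct $R,R'\in K^i$, and tracks $t\in R\setminus R'$ and $t'\in R'\setminus R$. Name them so that $l(t)\ge l(t')$. All layer vertices in $S(R,l(t),t,t')$ have coefficient zero, so $a_0+a_R\ge0$. Thus $a_R\ge|a_0|$ for all but at most one $R\in K^i$. By part 2 of Lemma 4,
$$a(K^i)\ge(m-2)|a_0|-1\ge(m-3)|a_0|.$$
Since $a_0^2\ge F(a_0)$, equation (10) yields
$$\sum_{f\in\mathcal A}\lambda_f\,a(K^1)a(K^2)\ge(m-3)^2(h-4). \tag{11}$$

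By (5), the same sum taken over all of $\mathcal F$ is zero. Part 2 of Lemma 4 shows that at most one coefficient in $K^i$ is negative, and hence that $a(K^i)\ge-1$, for every $f\in\mathcal F$. So in each negative term one of the two factors is $-1$. By symmetry we may assume that the set
$$\mathcal B=\{f\in\mathcal F:a(K^1)=-1,\ a(K^2)>0\}$$
accounts for at least half of the negative terms by weight. Then
$$\sum_{f\in\mathcal B}\lambda_f\,a(K^2)\ge\tfrac12(m-3)^2(h-4). \tag{12}$$

Each $f\in\mathcal B$ is negative on some singleton $\{R\}$ with $R\in K^1$. Evaluating (4) at these $m$ singletons gives
$$\sum_{f\in\mathcal B}\lambda_f\le mh. \tag{13}$$
Moreover $a(K^2)=f(K^2)-f(\emptyset)$, so
$$a(K^2)^2\le2\big(f(K^2)-\tfrac12\big)^2+2\big(f(\emptyset)-\tfrac12\big)^2=4F(f(K^2))+4F(f(\emptyset))+1.$$
The left-hand side of (4) equals $h-m+Mm(m-1)$ at $S=K^2$, and $h$ at $S=\emptyset$. Together with (13), this gives
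$$\sum_{f\in\mathcal B}\lambda_f\,a(K^2)^2\le4Mm^2+(m+8)h. \tag{14}$$

Applying the Cauchy–Schwarz inequality to (12)–(14), we obtain
$$\tfrac14(m-3)^4(h-4)^2\le mh\big(4Mm^2+(m+8)h\big).$$
Since $m\ge70$ and $h\ge8$, the left-hand side is at least $m^4h^2/20$. Therefore
$$4M\ge mh\Big(\frac1{20}-\frac{m+8}{m^3}\Big)\ge\frac{mh}{25}.\qquad\square$$

When $8\le h\le m/(4r+5)$ we have $n\le3m$, so Theorems 2 and 5 give
$$n\alpha/300\le M_{\rm RP}\le(n+9)\alpha/2.$$
Now take $h=\lfloor m/(4r+5)\rfloor$. We have $r=\Theta(\log m)$, and successive values of $m$ differ by a factor of less than 4. This proves the main result.

**Corollary 1.** *The largest value of $M_{\rm RP}$ over graphs with at most $n$ vertices and unit weights is $\Omega(n^2/\log n)$, and is at most $n(n+9)/2$.*

## 5. Vertex Replication

So far we have only asked whether the penalized bound is worse than the bound on the face. We now show that it can be much worse.

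Let $G^{(k)}$ be obtained from $G$ by replacing every vertex $i$ with a clique $B_i$ of $k$ copies. This changes neither $\beta_{\rm RP}(\infty)$ nor $\vartheta'$ (compare [7, Theorem 4]). Indeed, on the face we have $L(\xi(B_i)^2)=L(\xi(B_i))$, so $\xi(B_i)$ can play the role of $\xi_i$. Conversely, the extra copies can be given the value zero.

A finite penalty lets $\xi(B_i)$ behave roughly like a Poisson variable, and the added variance makes rounding ineffective. The idea comes from the theory of point processes, where inequalities of type (2) appear as Yamada's condition [19].

**Theorem 6.** *Let $G$ be any graph with unit weights and Schrijver bound $\vartheta'$. If $k\ge\vartheta'+1$ and $M\ge1/2$, then $G^{(k)}$ satisfies*
$$\beta_{\rm RP}(M)\ge\frac{\vartheta'}{8M}.$$

*Proof.* Let $(x,z)$ be optimal on the face of DNN for $G$. Lemma 1 gives $\mathbf 1^TZ\mathbf 1\le\vartheta'^2=(\mathbf 1^Tx)^2$. Since $Z-xx^T$ is psd, it follows that
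$$Z\mathbf 1=\vartheta'x. \tag{15}$$
Put $\delta=1/(4Mk)$. As $\vartheta'\ge1$, we have $\delta\le1/(\vartheta'+3)\le1/4$. For distinct $u\in B_i$ and $v\in B_j$, define
$$\hat x_u=\delta x_i,\qquad \hat z_{uv}=\begin{cases}\delta^2z_{ij}&\text{if }i\ne j,\\ 2\delta^2x_i&\text{if }i=j.\end{cases}$$
This point $\hat L$ has objective value $k\delta\vartheta'-2Mk(k-1)\delta^2\vartheta'\ge\vartheta'/(8M)$. We show that it lies in RP.

Let $f$ be integral, and assume without loss of generality that $a_0\le0$. Put $\mu_i=a(B_i)$ and $\nu_i=\sum_{u\in B_i}a_u^2$, so that $\nu_i\ge|\mu_i|$. Expanding gives
$$2\hat L(F(f))=a_0(a_0-1)+(2a_0-1)\delta\,\mu^Tx+\delta^2\mu^TZ\mu+\delta\sum_ix_i\big(\nu_i+\delta(\mu_i^2-2\nu_i)\big). \tag{16}$$

Suppose first that $a_0\le-1$, and put $\phi=a_0+\delta\mu^Tx$. Since $\mu^TZ\mu\ge(\mu^Tx)^2$, the first three terms of (16) sum to at least $\phi(\phi-1)$. The last term is at least
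$$\delta(1-2\delta)\sum_ix_i\nu_i\ge\tfrac12|\phi-a_0|.$$
If $\phi\notin(0,1)$, both estimates are non-negative. If $\phi\in(0,1)$, their sum is at least $-\frac14+\frac12$.

Now suppose that $a_0=0$. Let $I=\{i:\mu_i=\nu_i=1\}$ and $d_j=\nu_j-\mu_j$, so that $d_j\ge\max\{0,-2\mu_j\}$. Split $\mu$ into its parts inside and outside $I$. Since $Z$ is psd and non-negative, (15) gives
$$\mu^TZ\mu\ge x(I)+2\sum_{j\notin I}\mu_j\sum_{i\in I}z_{ij}\ge x(I)-\vartheta'\sum_{j\notin I}x_jd_j.$$
Substitute this into (16). The terms indexed by $I$ cancel, leaving
$$2\hat L(F(f))\ge\delta\sum_{j\notin I}x_j\Big(d_j\big(1-\delta(\vartheta'+2)\big)+\delta\mu_j(\mu_j-2)\Big).$$
If $d_j=0$, then $\mu_j\ne1$ because $j\notin I$, and so $\mu_j(\mu_j-2)\ge0$. If $d_j\ge1$, the first summand in the bracket is at least $\delta$ and the second is at least $-\delta$. Every bracket is therefore non-negative. □

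For $M=1$, Theorems 1 and 6 place the rounded psd bound for $G^{(k)}$ between $\vartheta'/8$ and $\vartheta'$, however strong it is on the face.

**Corollary 2.** *There is a constant $c>0$ such that, for infinitely many $n$, some $n$-vertex graph with unit weights has $\beta_{\rm RP}(\infty)=2$, but $\beta_{\rm RP}(M)\ge c\,n^{1/4}/M$ for all $M\ge1/2$.*

*Proof.* For infinitely many $N$, Alon [1] constructs a triangle-free $d$-regular graph on $N$ vertices, with $d=\Theta(N^{2/3})$, whose adjacency matrix $A$ has least eigenvalue $-\rho$ with $\rho=O(N^{1/3})$. Let $G$ be its complement, so that $\alpha=2$. Lemma 1, applied to $A+\rho I$, gives $\vartheta'\ge1+d/\rho=\Omega(N^{1/3})$.

Take $k=\lceil\vartheta'\rceil+1$. Then $G^{(k)}$ has $n=kN=O(\vartheta'^4)$ vertices, and Theorem 6 gives the lower bound.

Finally, in any graph with $\alpha=2$, the non-neighbours of each vertex form a clique. The left-hand side of (6), formed with these cliques, then equals $6-3\xi(V)$ on stable sets. So $\beta_{\rm RP}(\infty)=2$. □

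## 6. Conclusions

A penalty that makes the max-cut and stable set problems equivalent need not make their relaxations equivalent. The usual choice $M=w_{\max}$ does so for MET and DNN. For PT and RP, no constant multiple of $w_{\max}$ is enough. For RP with unit weights, the penalty required in the worst case is quadratic in $n$, up to a logarithmic factor.

Giandomenico & Letchford [7] single out the rounded psd inequalities with $b_i\in\{0,\pm1\}$ for all $i\in V$. The derivations in (6) and Lemma 3 use only inequalities of this kind. Theorems 4 and 5 and both corollaries therefore also hold for the relaxation that this subclass defines.

There is a practical consequence. A max-cut code that receives the instance (1) with $M=w_{\max}$ will return the right optimal value, but its root bound may be much weaker than the polyhedral theory suggests. To obtain the full strength of the cutting planes, the equations $y_{ij}=y_{0i}+y_{0j}$ for $\{i,j\}\in E$ should be imposed explicitly.

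Two gaps remain for unit weights. We do not know whether the logarithm in Corollary 1 can be removed. For PT, we know only that the worst-case threshold lies between $\Omega(n)$ and $O(n^2)$.

## References

1. Alon, N.: Explicit Ramsey graphs and orthonormal labelings. Electron. J. Combin. **1**, R12 (1994)
2. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
3. Boros, E., Hammer, P.L.: Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. Math. Oper. Res. **18**, 245–253 (1993)
4. de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. **12**, 875–892 (2002)
5. Deza, M., Grishukhin, V.P., Laurent, M.: The hypermetric cone is polyhedral. Combinatorica **13**, 397–411 (1993)
6. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Berlin: Springer-Verlag, 1997
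7. Giandomenico, M., Letchford, A.N.: Exploring the relationship between max-cut and stable set relaxations. Math. Program. **106**, 159–175 (2006)
8. Giandomenico, M., Letchford, A.N., Rossi, F., Smriglio, S.: An application of the Lovász–Schrijver $M(K,K)$ operator to the stable set problem. Math. Program. **120**, 381–401 (2009)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Berlin: Springer-Verlag, 1988
10. Gusmeroli, N., Wiegele, A.: EXPEDIS: an exact penalty method over discrete sets. Discrete Optim. **44**, 100622 (2022)
11. Han, S.-P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. **17**, 251–269 (1979)
12. Krpan, A., Povh, J., Pucher, D.: Quantum computing and the stable set problem. arXiv:2405.12845 (2024)
13. Lasserre, J.B.: A MAX-CUT formulation of 0/1 programs. Oper. Res. Lett. **44**, 158–164 (2016)
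14. Laurent, M., Poljak, S., Rendl, F.: Connections between semidefinite relaxations of the max-cut and stable set problems. Math. Program. **77**, 225–246 (1997)
15. Letchford, A.N., Sørensen, M.M.: Binary positive semidefinite matrices and associated integer polytopes. Math. Program. **131**, 253–271 (2012)
16. Rendl, F., Rinaldi, G., Wiegele, A.: Solving Max-Cut to optimality by intersecting semidefinite and polyhedral relaxations. Math. Program. **121**, 307–335 (2010)
17. Schrijver, A.: A comparison of the Delsarte and Lovász bounds. IEEE Trans. Inf. Theory **25**, 425–429 (1979)
18. Trotter, L.E.: A class of facet producing graphs for vertex packing polyhedra. Discrete Math. **12**, 373–388 (1975)
19. Yamada, M.: Geometrical study of the pair distribution function in the many-body problem. Prog. Theor. Phys. **25**, 579–594 (1961)
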